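# Perfect Privacy in Two Rounds Is Undecidable Against a Colluding Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average of bounded integers can be computed with perfect privacy in two phases: neighbors exchange random masks, and the masked inputs are published. We show that no algorithm can tell which other functions can be computed in this way. Fix a complete network of $n\ge5$ agents and a threshold $n/2<t<n$. Given the table of a finite function, it is undecidable whether the function has a two-round protocol, with finite message alphabets, that is perfectly private against $t$ passive colluders. This holds for functions on finite sets of integers that equal the average at all but four inputs and have simple three-round protocols. When two rounds suffice, the message length they require has no computable bound. We also study two-phase protocols that decode from the masked inputs alone, may err with probability below $1/2$, and are perfectly private against every coalition that is not a vertex cut. Their existence is decidable on trees and undecidable on every other connected network.

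## I. Introduction

In a consensus problem, the agents of a network compute a common function of their inputs. Some of them may be passive adversaries, who follow the protocol but pool everything they see. A protocol is perfectly private if such a coalition learns only what follows from its own inputs and the function value.

Gupta, Katz and Chopra [1], extending Abbe et al. [2], gave a perfectly private protocol for the average. Neighbors first exchange random values, which each agent uses to turn its input into an *effective input*. Any non-private algorithm can then be run on the effective inputs. Even if all effective inputs become public, privacy holds against every coalition that is not a vertex cut.

This design needs only one exchange over private links, so one would like to know which functions it can handle. We show that the question has no algorithmic answer as soon as the network contains a cycle. Against a colluding majority, the same obstruction applies to all two-round protocols among five or more agents. In particular, the round complexity of perfectly private computation is not computable.

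### A. Prior Work

With an **honest majority** on a complete network, every finite function can be computed with perfect privacy [3], [4]. Applebaum, Brakerski and Tsabary showed that two rounds suffice [5]; see also [6]. Our decision problem therefore always has the answer yes when $t<n/2$.

For **two agents**, Kushilevitz characterized the private functions and the rounds they need [7]. Basu et al. showed that feasibility in a given number of rounds is decidable even for randomized two-party functions [8].

For **more agents without an honest majority**, Chor and Kushilevitz characterized the private Boolean functions [9]. Chor and Ishai showed that reductions to fewer parties do not characterize privacy [10], and Beimel studied incomplete networks [11]. The closest work to ours is by Agarwal, Anand and Prabhakaran [12]. They give necessary and sufficient algebraic conditions, with a gap between them, for privately delivering a function value to an agent without input. They also study protocols with minimal interaction.

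In **non-interactive computation**, a coalition can evaluate the function on every choice of its own inputs [13]. With a trusted dealer of correlated randomness, this is the only unavoidable leakage [14]. Our criterion for trees comes from the same attack. Our other results show that, without a dealer, a cycle creates further obstructions.

**Word problems** have been used to prove undecidability for network coding [15] and entropic matroids [16]. Those problems constrain rates or entropies, whereas our messages may have any finite length. We borrow two other ideas. Masking a product in a non-abelian group is due to Kilian [17]; see also [18]. Running a protocol on a covering of its network goes back to [19], [20].

### B. Summary of Our Contributions

Throughout, privacy is perfect and message alphabets are finite. From a finitely presented group and an element $b$ with $b^2=1$, we construct a function that differs from the average at only a few inputs. We then prove two statements.

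1. If $b$ is nontrivial in some finite quotient, then the protocol of [1], with masks from a larger finite group, computes the function privately.
2. Otherwise, no two-round protocol computes it privately against a colluding majority. This holds even if the first round depends on the inputs and the output may be wrong with probability below $1/2$.

Deciding between these cases is impossible by a theorem of Slobodskoi. We obtain the following results.

- On a complete network with $n\ge5$ and $n/2<t<n$, two-round private computability is undecidable (Theorem 1). The necessary message length has no computable bound (Corollary 1).
- For bounded-error protocols with the two-phase structure and privacy guarantee of [1], computability is decidable exactly when the network is a tree (Theorem 2).
- On a complete network with $n\ge6$ and $t=n-1$, undecidability holds for every fixed number $R\ge2$ of rounds (Theorem 3).

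## II. Notation and Preliminaries

We write $\mathbb Z_k$ for the integers modulo $k$. The network is a connected undirected graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. A *coalition* is a proper subset $\mathcal C\subset\mathcal V$, possibly empty. It is a *vertex cut* if its removal disconnects $\mathcal G$.

An element of a group *survives* if some homomorphism to a finite group maps it to an element other than the identity. We use two published results.

**Lemma 1.**

*(i) (Slobodskoi [21]; see also [22].) No algorithm decides, given a finite group presentation and a word, whether the element represented by the word survives.*

*(ii) (Mal'cev [23].) In a finitely generated group of invertible real matrices, every element other than the identity survives.*

An *instance* $(\Gamma,b)$ is a finite presentation of a group $\Gamma$ and a word $b$ such that $b^2$ is a relator.

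**Lemma 2.** *It is undecidable whether $b$ survives in a given instance.*

*Proof.* Given a presentation and a word $a$, add a generator $y$, put $b=aya^{-1}y$, and add the relators $y^2$ and $b^2$. A homomorphism that kills $a$ also kills $b$.

Conversely, suppose that $a$ has an image $\bar a\ne1$ in a finite quotient $\Phi$ of the original group. In the wreath product $\mathbb Z_2^{\Phi}\rtimes\Phi$, map $y$ to the basis vector $\delta_1$. Then $b$ maps to $\delta_{\bar a}+\delta_1$, which has order two. Thus $b$ survives if and only if $a$ survives in the original group. ∎

### A. Problem Formulation

Agent $i$ holds an input $s_i$ from a finite set $S_i$ of nonnegative integers. The function $f$ on $S_1\times\dots\times S_n$ is given by its table.

A *protocol* runs in synchronous rounds over private links. Each agent has independent coins, drawn from an arbitrary distribution on a finite set. In each round it sends each neighbor a message from a finite alphabet. The message is determined by its input, its coins and the messages it received in earlier rounds.

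The protocol *computes* $f$ if, for every input $s$, each agent outputs $f(s)$ with probability greater than $1/2$. It computes $f$ *exactly* if this probability is one.

**Definition 1.** The *view* $\mathsf{View}_{\mathcal C}(s)$ consists of the inputs, coins and received messages of the agents in $\mathcal C$, in an execution on $s$.

**Definition 2.** A protocol for $f$ is *$\mathcal C$-private* if $\mathsf{View}_{\mathcal C}(s)$ and $\mathsf{View}_{\mathcal C}(s')$ have the same distribution whenever $s_{\mathcal C}=s'_{\mathcal C}$ and $f(s)=f(s')$. It is *$t$-private* if it is $\mathcal C$-private whenever $|\mathcal C|\le t$.

For the average, this is the privacy definition of [1]. The next definition abstracts the protocol given there.

**Definition 3.** In a *masking protocol*, each link carries a random key known to its two ends. The keys take finitely many values and are independent of each other and of the inputs. Agent $i$ computes an effective input $\tilde s_i$ from its input, its keys and its private coins. The common output is a function of $(\tilde s_1,\dots,\tilde s_n)$. A coalition sees its own inputs, coins and keys, and all effective inputs.

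On a complete network, a masking protocol takes two rounds: one to send the keys and one to publish the effective inputs.

## III. Privacy Protocol

We first describe the functions to be computed. Let $k\ge3$, and suppose that agents $1,\dots,k$ form a cycle in $\mathcal G$. Indices on the cycle are taken modulo $k$, and *link $j$* joins agents $j$ and $j+1$.

The inputs will be arcs of an auxiliary directed graph. A digraph without multiple arcs is *$k$-layered* if its vertices are partitioned into layers indexed by $\mathbb Z_k$, and each arc leads from one layer to the next. A *loop* is a directed cycle with $k$ arcs, read from layer $0$. A *flip* replaces a path $u\to v\to u'$ by a path $u\to v'\to u'$.

Suppose that each arc $e$ from layer $j-1$ to layer $j$ is assigned a real $d_{j-1}\times d_j$ matrix $A(e)$. Extend $A$ to directed walks by multiplication. We call $A$ *flip-invariant* if two-arc paths with the same endpoints have the same matrix.

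**Lemma 3.** *From an instance $(\Gamma,b)$ and $k\ge3$, one can compute a finite $k$-layered digraph $D$, a vertex $c_0$ in layer $0$, and loops $s^\star,s^\circ$ with the following properties. Call a loop marked if it passes through $c_0$.*

*(D1) Exactly $k$ loops are marked. The loop $s^\star$ is marked and $s^\circ$ is not. A flip at any vertex of a loop preserves whether the loop is marked.*

*(D2) There are arc labels $g(e)\in\Gamma$ such that two directed paths with the same endpoints and the same length, at most $k$, have the same product of labels. The product along a loop is $b$ if the loop is marked, and $1$ otherwise.*

*(D3) If $b$ does not survive, then $\operatorname{tr}A(s^\star)=\operatorname{tr}A(s^\circ)$ for every flip-invariant $A$.*

The proof is in Appendix A.

Number the vertices of $D$ by $0,\dots,M-1$, and identify an arc $u\to v$ with the positive integer $3^M+3^v-3^u$. For $1\le j\le k$, let $S_j$ be the set of arcs from layer $j-1$ to layer $j$. Every other agent has the single input $0$. Define

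$$
f(s)=\begin{cases}\star&\text{if }s_1,\dots,s_k\text{ form a marked loop},\\[2pt] \frac1n\sum_i s_i&\text{otherwise.}\end{cases}\tag{1}
$$

Thus $f$ equals the average at all but $k$ inputs.

Call link $j$ *matched* if the head of $s_j$ is the tail of $s_{j+1}$. We have

$$
\sum_i s_i=k3^M+\sum_{j=1}^k\left(3^{\operatorname{head}(s_j)}-3^{\operatorname{tail}(s_{j+1})}\right).
$$

Different terms on the right involve different layers. Since balanced ternary expansions are unique, the sum determines which links are matched, as well as both vertices at each unmatched link. In particular, the inputs form a loop exactly when their sum is $k3^M$. Hence $f(s)$ always determines the sum.

Two inputs *differ by a flip at link $j$* if they agree outside $\{j,j+1\}$, and the arcs of these two agents form paths with the same endpoints. A flip preserves the sum, so by (D1) it preserves $f$.

Now suppose that $b$ survives. Fix a homomorphism $\gamma\mapsto\bar\gamma$ from $\Gamma$ to a finite group $\Phi$ with $\bar b\ne1$, and an integer $p$ larger than every possible sum. Put $\Lambda=\mathbb Z_p\times\Phi$ and $\hat g(e)=(e\bmod p,\ \overline{g(e)})$.

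> **Protocol.**
>
> 1. Each link $j$ of the cycle carries an independent uniform key $r_j\in\Lambda$.
> 2. Agent $j$ of the cycle publishes $\tilde s_j=r_{j-1}^{-1}\,\hat g(s_j)\,r_j$.
> 3. The agents compute $\tilde s_1\cdots\tilde s_k=(\sigma,h)$, with $0\le\sigma<p$. They output $\star$ if $\sigma=k3^M$ and $h\ne1$. Otherwise they output $\sigma/n$.

**Correctness:** The product equals $r_k^{-1}\hat g(s_1)\cdots\hat g(s_k)r_k$, so $\sigma$ is the sum of the inputs. If the inputs form a loop, (D2) shows that $h$ is conjugate to $\bar b$ when the loop is marked, and equals $1$ otherwise. The protocol therefore computes $f$ exactly.

### A. Privacy Guarantee

**Lemma 4.** *If $b$ survives, the protocol above is $\mathcal C$-private for every coalition $\mathcal C$.*

The proof is in Appendix B. A coalition learns the product of the labels along each honest stretch of the cycle. By (D2), these products already follow from the coalition's inputs and $f(s)$.

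### B. The Converse

Fix everything that is visible to an observer outside the cycle. Each agent on the cycle is then described by a matrix, indexed by the data on its two links. The probability of the observation is a trace of these matrices, and privacy makes them flip-invariant. Property (D3) then gives the following lemma, proved in Appendix C.

**Lemma 5.** *Suppose that $b$ does not survive, and that the inputs of all agents off the cycle are fixed.*

*(a) Consider a masking protocol. Suppose that, for each $j$, flips at link $j$ preserve the distribution of the view of $\mathcal V\setminus\{j,j+1\}$. Then the effective inputs have the same distribution on $s^\star$ and $s^\circ$.*

*(b) Let $k=4$, and consider any protocol on the complete network. Partition the agents into nonempty sets $B_1,\dots,B_4,O$, with $j\in B_j$. Suppose that, for each $j$, flips at link $j$ preserve the distribution of the view of $\mathcal V\setminus(B_j\cup B_{j+1})$. Then the view of $O$ through round two has the same distribution on $s^\star$ and $s^\circ$.*

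**Theorem 1.** *Fix a complete network with $n\ge5$ and a threshold $n/2<t<n$. For the function (1) with $k=4$, the following are equivalent.*

1. *The element $b$ survives.*
2. *Some masking protocol computes $f$ exactly and is private against every coalition.*
3. *Some two-round protocol computes $f$ and is $t$-private.*

*Consequently, it is undecidable whether a given finite function has a $t$-private two-round protocol. This holds whether or not exact computation is required.*

*Proof.* Lemma 4 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, put $m=\max(n-t,2)$, so that $2m<n$. Choose a partition as in Lemma 5(b), with $|B_1|=|B_3|=1$ and $|B_2|=|B_4|=m-1$. Each of the four coalitions in that lemma has $n-m\le t$ members. Flips preserve $f$, so $t$-privacy gives the hypothesis on their views.

If $b$ did not survive, an agent in $O$ would have the same output distribution on $s^\star$ and $s^\circ$. Since $f(s^\star)\ne f(s^\circ)$, it could not be correct with probability greater than $1/2$ on both.

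The table of $f$ is computable from the instance, so undecidability follows from Lemma 2. ∎

Every function in Theorem 1 has an exact three-round protocol that is private against all coalitions. The agents first compute the sum by the protocol of [1]. Agent 1 then announces whether it is true that the sum is $k3^M$ and its own arc starts at $c_0$. Both the sum and this bit are determined by $f(s)$.

**Corollary 1.** *Fix $n,t$ as in Theorem 1, and let $T$ be any computable function. There are an integer $q$ and a function on inputs below $q$ that has an exact $t$-private two-round protocol, but no $t$-private two-round protocol with messages of at most $T(q)$ bits. In three rounds, messages of $O(\log(nq))$ bits suffice.*

*Proof.* For given message alphabets, each agent has finitely many deterministic strategies. Merging coin values that select the same strategy preserves correctness and privacy. A protocol is thus described by finitely many probabilities, subject to polynomial equations and inequalities. Its existence is decidable by Tarski's theorem [24]. If $T(q)$ bits sufficed for every function (1) with inputs below $q$ that has a $t$-private two-round protocol, we could decide statement 3 of Theorem 1. ∎

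## IV. Illustration

Take the triangle network, with $n=k=3$ and one curious agent. Every function can be computed privately on this network by a general protocol [3]. Whether a masking protocol can compute (1) depends on the group.

1. Let $\Gamma=\mathbb Z_2$, with $b$ its generator. The protocol is the modular sum of [1] with one extra mask bit per link.

2. Let $\Gamma$ be the alternating group $A_5$, with $b=(12)(34)$. The labels of $s^\star$ constructed in Appendix A are $1,1,b$. In the $A_5$ coordinate, the agents publish
$$r_3^{-1}r_1,\qquad r_1^{-1}r_2,\qquad r_2^{-1}b\,r_3.$$
Their product is a random double transposition. On $s^\circ$, which has the same average, the product is the identity.

3. Let $\Gamma$ be trivial. The function is again the average with three exceptions. By Lemma 5(a), the effective inputs of any $1$-private masking protocol have the same distribution on $s^\star$ and $s^\circ$. No such protocol computes $f$, however long its masks are.

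## V. Extensions

### A. Arbitrary Networks

Call $f$ *stable on $\mathcal G$* if the following holds for every set $\mathcal H$ that induces a connected subgraph. Whenever $f(s_{\mathcal H},z)=f(s'_{\mathcal H},z)$ for one input $z$ of the remaining agents, the equality holds for all $z$. For fixed $\mathcal G$, stability can be checked in time polynomial in the table of $f$.

**Theorem 2.** *Fix a connected network $\mathcal G$. Consider whether a given finite function $f$ is computed by a masking protocol that is private against every coalition that is not a vertex cut.*

*(i) If $\mathcal G$ is a tree, such a protocol exists if and only if $f$ is stable on $\mathcal G$. Its error probability can then be made smaller than any given positive number.*

*(ii) If $\mathcal G$ contains a cycle, the question is undecidable, whether or not exact computation is required.*

The proof is in Appendix D.

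### B. More Rounds

**Theorem 3.** *Fix $R\ge2$ and a complete network with $n\ge6$. It is undecidable whether a given finite function has an $(n-1)$-private $R$-round protocol, whether or not exact computation is required.*

The proof is in Appendix E. It appends a sequence of announcements that can begin only after the value $\star$ is known.

## VI. Summary

For the functions constructed here, a perfectly private two-round protocol exists exactly when the masks of [1] can be taken from a suitable finite group. Finding out whether that group exists is undecidable. Thus, for $n\ge5$, two-round feasibility always holds when $t<n/2$ and is undecidable when $n/2<t<n$. For bounded-error masking protocols that are private against all coalitions other than vertex cuts, the boundary of decidability is the presence of a cycle.

The arguments use perfect privacy and finite message alphabets, and make no claim about statistical privacy. They do not settle general two-round protocols for $t=n/2$, or against a colluding majority of three or four agents. The protocols for trees may have a small probability of error.

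## Appendix

### A. Proof of Lemma 3

**A simplicial complex.** A *walk* in a simplicial complex is a sequence of vertices in which consecutive vertices are equal or adjacent. A step between equal vertices is *lazy*. Homotopy of walks with fixed endpoints is generated by two operations and their inverses [25, Section 3.6]:

- deleting a lazy step;
- replacing $u,v,u'$ by $u,u'$ when $\{u,v,u'\}$ is a simplex.

Triangulate the presentation complex of $\Gamma$. This produces a finite connected simplicial complex $K$, a vertex $o$ with $\pi_1(K,o)=\Gamma$, and a closed walk $\beta$ at $o$ representing $b$. We may arrange that

$$\text{every closed walk of length at most }2k\text{ is null-homotopic.}\tag{2}$$

To see this, note that a closed walk of length $\ell$ in the barycentric subdivision is a cyclic sequence of simplices, with consecutive ones comparable. Successively delete repetitions and middle terms of monotone triples. What remains is constant, or alternates between at most $\ell/2$ minima and as many maxima. Choosing a vertex from each minimum gives a freely homotopic closed walk of length at most $\ell/2$ in the original complex. Closed walks of length at most two are null-homotopic, so $\lceil\log_2k\rceil$ subdivisions give (2).

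Pad $\beta$ with lazy steps to length $kL$, where $L\ge3$ is odd.

Fix a spanning tree of $K$. For a step $v,v'$, let $\lambda(v,v')\in\Gamma$ be the class of the walk that follows the tree from $o$ to $v$, takes the step, and returns along the tree. The product of $\lambda$ along a walk depends only on its homotopy class with fixed endpoints. Along $\beta$ it equals $b$.

**The digraph.** Let $F$ consist of two directed cycles, of lengths $kL$ and $2k$, sharing only a vertex $x_0$. Make $F$ a $k$-layered digraph with $x_0$ in layer $0$. Write $x_0,x_1,x_2,\dots$ for the vertices along the long cycle. Let $\varphi$ map the long cycle along $\beta$, and every vertex of the short cycle to $o$.

Besides its layer, each vertex of $D$ has a *level* in $\{0,\dots,k+1\}$.

- Level $0$ has one vertex $c_j$ in each layer $j$.
- Each of the levels $1,\dots,k$ is a copy of the vertex set of $F$.
- Level $k+1$ has a vertex $(v,j)$ in layer $j$ for each vertex $v$ of $K$.

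For $x\in F$ in layer $j$, put $x^0=c_j$ and $x^{k+1}=(\varphi(x),j)$. For $1\le i\le k$, let $x^i$ be the copy of $x$ at level $i$. The arcs of $D$ are:

- $(v,j)\to(v',j+1)$, whenever $v,v'$ are equal or adjacent in $K$;
- $x^i\to y^i$ and $x^{i+1}\to y^i$, for each arc $x\to y$ of $F$ and $0\le i\le k$;
- the *rising* arcs $x_0^i\to x_1^{i+1}$, for $0\le i\le k$.

Let $s^\star$ be the loop through $c_0,\dots,c_{k-1}$, and let $s^\circ$ be the loop through $(o,0),\dots,(o,k-1)$.

**Proof of (D1).** Only rising arcs increase the level, and they all leave layer $0$. A loop therefore contains at most one rising arc. It follows that the loops meeting level $0$ are $s^\star$ and

$$c_0\to x_1^1\to\dots\to x_\ell^1\to c_{\ell+1}\to\dots\to c_0,\qquad 1\le\ell\le k-1.$$

These $k$ loops are exactly the marked ones.

A flip could make one of them unmarked only by replacing its sole vertex of level $0$. This requires $\ell=k-1$, and the replacement must be $x_k^1$, the other successor of $x_{k-1}^1$. But $x_k\ne x_0$, so there is no arc from $x_k^1$ to $x_1^1$. Since flips are reversible, (D1) follows.

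**Proof of (D2).** For a vertex $u$ of $F$ or $D$, put $\epsilon(u)=b$ if $u$ is in layer $k-1$, and $\epsilon(u)=1$ otherwise. Define $\theta:F\to\Gamma$ by $\theta(x_0)=1$ and

$$\theta(y)=\epsilon(x)^{-1}\,\theta(x)\,\lambda(\varphi(x),\varphi(y))\quad\text{for each arc }x\to y.\tag{3}$$

This is consistent. Going around the long cycle returns the value $b^{-L}b=1$, and going around the short cycle returns $b^{-2}=1$.

Copy $\varphi$ and $\theta$ to levels $1,\dots,k$. At level $k+1$, put $\varphi(v,j)=v$ and $\theta(v,j)=1$. Label an arc $u\to u'$ by

$$
g(u\to u')=\begin{cases}\epsilon(u)&\text{if both levels are at most }k,\\ \theta(u)\,\lambda(\varphi(u),\varphi(u'))\,\theta(u')^{-1}&\text{if both levels are at least }1.\end{cases}
$$

When both cases apply, the arc projects to an arc of $F$, and the formulas agree by (3).

Take two paths with the same endpoints and the same length, at most $k$. Ignoring directions, they form a closed walk of length at most $2k$. This walk cannot meet both level $0$ and level $k+1$.

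If it avoids level $k+1$, the labels depend only on the layers, so the two products agree. If it avoids level $0$, the interior factors $\theta$ cancel, and the products agree by (2).

A marked loop lies in levels $0$ and $1$, so its product is $b$. An unmarked loop avoids level $0$, so its product is $1$ by (2).

**Proof of (D3).** Let $A$ be flip-invariant. Put $W=A(s^\star)$ and $Z=A(s^\circ)$, and let $d=d_0$ be their size. A closed walk $\gamma$ at $o$, of length $k\ell$, lifts to a closed walk in level $k+1$ starting at $(o,0)$. Write $A(\gamma)$ for the matrix of this lift.

*Step 1: a representation of $\Gamma$.* The flip from $u,u,v$ to $u,v,v$ moves a lazy step. Hence two walks of equal length that agree after deleting lazy steps have the same matrix. In particular, $Z$ commutes with every $A(\gamma)$.

If $\{u,v,u'\}$ is a simplex, then $u,v,u'$ flips to $u,u,u'$. Thus homotopic closed walks at $o$ have the same matrix once both are padded to a sufficiently large common length divisible by $k$.

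Let $U$ be the range of $Z^d$. Every $A(\gamma)$ preserves $U$, and $Z$ is invertible on $U$. For $\gamma$ of length $k\ell$, define

$$\rho(\gamma)=(Z|_U)^{-\ell}\,A(\gamma)|_U.$$

By the preceding paragraphs, $\rho$ depends only on the homotopy class of $\gamma$. It is multiplicative and sends constant walks to the identity. So $\rho$ is a homomorphism from $\Gamma$ to $GL(U)$.

Since $b$ does not survive, Lemma 1(ii) forces $\rho(b)=I$. Therefore

$$A(\beta)Z^{2m}=Z^{L+2m}\qquad\text{for all }m\ge d.\tag{4}$$

If $U=\{0\}$, this holds because both sides vanish.

*Step 2: winding around the loop.* Consider the closed walk $y_0,y_1,\dots,y_{N-1}$ in $F$ that starts at $x_0$ and traverses the long cycle once and then the short cycle $m$ times. Its image at level $0$ has matrix $W^{L+2m}$. Its image at level $k+1$ has matrix $A(\beta)Z^{2m}$.

To pass from its image at level $i$ to its image at level $i+1$, raise the vertices one at a time in the order $y_1,\dots,y_{N-1},y_0$. Each intermediate sequence is a closed walk in $D$. It uses the rising arc $x_0^i\to x_1^{i+1}$, one descending arc, and otherwise arcs within a level. Each change is a flip, so it preserves the trace; for $y_0$ we use cyclicity of the trace. Together with (4), this gives

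$$\operatorname{tr}W^{L+2m}=\operatorname{tr}Z^{L+2m}\qquad\text{for all }m\ge d.$$

*Step 3: returning to one winding.* Grouping the nonzero eigenvalues of $W$ and $Z$ by their squares, write

$$\operatorname{tr}W^{2m+1}-\operatorname{tr}Z^{2m+1}=\sum_\mu a_\mu\,\mu^m\qquad(m\ge0),$$

where $\mu$ ranges over finitely many distinct nonzero complex numbers. Since $L$ is odd, the left side vanishes for all large $m$. The Vandermonde determinant then shows that every $a_\mu$ is zero. Taking $m=0$ gives $\operatorname{tr}W=\operatorname{tr}Z$. ∎

### B. Proof of Lemma 4

Let $s_{\mathcal C}=s'_{\mathcal C}$ and $f(s)=f(s')$. The two inputs have the same sum, and hence the same matched links. Call a link of the cycle *hidden* if it is matched and neither end is in $\mathcal C$.

At a link $j$ that is not hidden, the head of $s_j$ and the tail of $s_{j+1}$ are the same under $s$ and $s'$. For an unmatched link, this follows from the sum. For a matched link, it follows from the input of the end that lies in $\mathcal C$.

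Suppose that some link is not hidden. Condition on the keys of all such links, which include every key held by $\mathcal C$. Removing these links splits the cycle into stretches.

On a stretch $i,\dots,i'$, the inputs form a path of length at most $k$ whose endpoints are the same under $s$ and $s'$. The product $\hat g(s_i)\cdots\hat g(s_{i'})$ is therefore the same: its first coordinate telescopes, and (D2) applies to the second.

The keys inside the stretch correspond bijectively to the tuples of effective inputs satisfying

$$\tilde s_i\cdots\tilde s_{i'}=r_{i-1}^{-1}\,\hat g(s_i)\cdots\hat g(s_{i'})\,r_{i'}.$$

The effective inputs are thus uniform on this set, independently for different stretches. Their conditional distribution is the same under $s$ and $s'$.

If every link is hidden, then $\mathcal C$ holds no key. Both inputs are loops, and they are both marked or both unmarked. Their full products agree by (D2). Condition on $r_k$ and apply the same argument to the stretch $1,\dots,k$. ∎

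### C. Proof of Lemma 5

**Part (a).** Let $\pi$ specify all effective inputs and the keys of all links off the cycle. We may assume that $\pi$ has positive probability on some input. Let $P_j$ be the distribution of the key on link $j$. For $e\in S_j$, define a matrix indexed by the supports of $P_{j-1}$ and $P_j$:

$$A(e)[r,r']=P_j(r')\,\Pr[\text{agent }j\text{ publishes its value in }\pi\mid e,\ r,\ r',\ \text{keys in }\pi].$$

Summing over the cycle keys gives

$$\Pr_s[\pi]=\kappa(\pi)\operatorname{tr}\big(A(s_1)\cdots A(s_k)\big),\tag{5}$$

where $\kappa(\pi)$ does not depend on $s_1,\dots,s_k$.

The coalition $\mathcal V\setminus\{j,j+1\}$ sees all effective inputs and every key except that of link $j$. Condition on the keys in $\pi$ and on values $r,r''$ for links $j-1$ and $j+1$. These two links are distinct, so the conditioning event has positive probability. The conditional probability that agents $j,j+1$ publish their values in $\pi$ is

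$$\big(A(s_j)A(s_{j+1})\big)[r,r'']\,/\,P_{j+1}(r'').$$

By hypothesis, a flip preserves this probability. Thus $A$ is flip-invariant. Equation (5) and (D3) give $\Pr_{s^\star}[\pi]=\Pr_{s^\circ}[\pi]$.

**Part (b).** Keep only the first two rounds, and regard each of $B_1,\dots,B_4,O$ as a single agent. We call these agents $1,\dots,4,O$. For $j\in\mathbb Z_4$, write:

- $\mu_j^+$ and $\mu_j^-$ for the first-round messages from $j$ to $j+1$ and to $j-1$;
- $\mu_j^0$ for the pair of first-round messages from $j$ to $j+2$ and to $O$;
- $\nu_j$ for the second-round message from $j$ to $O$.

Let $\pi$ specify the coins of $O$ and all the $\mu_j^0,\nu_j$. It determines the view of $O$. Again assume that $\pi$ has positive probability on some input.

Call a value of $\mu_j^+$ or $\mu_j^-$ *admissible* if, on some input, agent $j$ sends it together with the specified $\mu_j^0$ with positive probability. Index link $j$ by the pairs $(\mu_j^+,\mu_{j+1}^-)$ of admissible values.

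For $e\in S_j$, define

$$A(e)\big[(\mu_{j-1}^+,\mu_j^-),\,(\mu_j^+,\mu_{j+1}^-)\big]$$

as the probability, over the coins of agent $j$, that both of the following hold:

- on input $e$, it sends $\mu_j^-,\mu_j^+,\mu_j^0$ in round one;
- on receiving $\mu_{j-1}^+,\mu_{j+1}^-$ and the messages from $j+2$ and $O$ prescribed by $\pi$, it sends $\nu_j$ to $O$.

The coins of different agents are independent, and inadmissible values contribute nothing. Hence (5) holds, with $\kappa(\pi)$ the probability of the coins of $O$.

To prove flip-invariance, fix a row $(\mu_{j-1}^+,\mu_j^-)$ and a column $(\mu_{j+1}^+,\mu_{j+2}^-)$ of $A(s_j)A(s_{j+1})$. Since $k=4$, agents $j-1$ and $j+2$ are distinct. We can therefore choose their inputs separately, so that they send $(\mu_{j-1}^+,\mu_{j-1}^0)$ and $(\mu_{j+2}^-,\mu_{j+2}^0)$ with positive probability.

Consider the event that they send these messages, that $O$ has its specified coins, and that agents $j,j+1$ send

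$$\mu_j^-,\quad\mu_j^0,\quad\nu_j,\quad\mu_{j+1}^+,\quad\mu_{j+1}^0,\quad\nu_{j+1}.$$

This event is determined by the view of $\{j-1,j+2,O\}$. First-round messages depend only on the sender's input and coins. So the probability of the event is the chosen matrix entry times a positive number that does not depend on $s_j,s_{j+1}$.

A flip at link $j$ preserves this probability, and hence the entry. Thus $A$ is flip-invariant, and (D3) finishes the proof. ∎

### D. Proof of Theorem 2

**Part (ii).** Choose a cycle of $\mathcal G$, let $k$ be its length, and use the function (1). If $b$ survives, Lemma 4 gives an exact protocol.

Suppose that $b$ does not survive. None of the coalitions $\mathcal V\setminus\{j,j+1\}$ is a vertex cut, so Lemma 5(a) applies to every protocol with the required privacy. The output is a function of the effective inputs, and so has the same distribution on $s^\star$ and $s^\circ$. The protocol therefore does not compute $f$. Now apply Lemma 2.

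**Part (i), necessity.** Let $\mathcal H$ be connected, and put $\mathcal C=\mathcal V\setminus\mathcal H$. Conditioned on the keys held by $\mathcal C$, the effective inputs of $\mathcal H$ are independent of the rest of the coalition's view. Their conditional distribution depends on the inputs only through $s_{\mathcal H}$.

If $f(s_{\mathcal H},z)=f(s'_{\mathcal H},z)$ for one $z$, privacy makes this distribution the same for $s_{\mathcal H}$ and $s'_{\mathcal H}$. The output distributions then agree for every $z$, and correctness gives stability.

**Part (i), sufficiency.** Let $\mathcal G$ be a tree and let $f$ be stable. Fix a value of $f$, and let $\chi$ be the indicator function of its preimage. Write

$$\chi(s)=\sum_{\alpha}\ \prod_i T_i\big(s_i;(\alpha_e)_{e\ni i}\big),\tag{6}$$

where each link $e$ has an index $\alpha_e$ in a finite set $I_e$, and the $T_i$ are real. Such an expression exists, since every index may carry a copy of the whole input. Choose one that minimizes $\sum_e|I_e|$.

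For connected $\mathcal H$, let $T_{\mathcal H}(s_{\mathcal H};\cdot)$ be the product of the $T_i$ over $\mathcal H$, summed over the indices of the links inside $\mathcal H$. Its remaining arguments are the indices of the links leaving $\mathcal H$.

If $B$ is one side of a link $e$, the functions $T_B(\,\cdot\,;\alpha_e)$, for $\alpha_e\in I_e$, are linearly independent. Otherwise we could express one through the others, delete its index, and absorb the coefficients at the opposite end of $e$. This would contradict minimality.

The links leaving $\mathcal H$ lead to disjoint branches. Products of one such function from each branch are therefore linearly independent. By (6), the entries of $T_{\mathcal H}(s_{\mathcal H};\cdot)$ are the coefficients of $\chi(s_{\mathcal H},\cdot)$ in these products. Hence

$$\chi(s_{\mathcal H},\cdot)=\chi(s'_{\mathcal H},\cdot)\quad\Longrightarrow\quad T_{\mathcal H}(s_{\mathcal H};\cdot)=T_{\mathcal H}(s'_{\mathcal H};\cdot).\tag{7}$$

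Let the key of link $e$ be a list of independent uniform signs $\xi_e(\alpha)$, for $\alpha\in I_e$. Agent $i$ computes

$$Y_i=\sum_{(\alpha_e)_{e\ni i}}T_i\big(s_i;(\alpha_e)\big)\prod_{e\ni i}\xi_e(\alpha_e).$$

Using private coins, it publishes a sign $\sigma_i$ with mean $\eta Y_i$. Here $\eta>0$ is a constant small enough that $|\eta Y_i|\le1$ always holds.

Given the keys held outside a connected set $\mathcal H$, the probability of $\sigma_{\mathcal H}$ is $2^{-|\mathcal H|}\,\mathbb E\prod_{i\in\mathcal H}(1+\eta\sigma_iY_i)$. Expand the product. Every nonempty proper subset of $\mathcal H$ has a link to the rest of $\mathcal H$. The corresponding term is linear in the signs of that link, so it has mean zero. The probability therefore equals

$$2^{-|\mathcal H|}\Big(1+\eta^{|\mathcal H|}\prod_{i\in\mathcal H}\sigma_i\ \sum_\alpha T_{\mathcal H}(s_{\mathcal H};\alpha)\prod_{e\text{ leaving }\mathcal H}\xi_e(\alpha_e)\Big).$$

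Stability and (7) now give privacy against $\mathcal V\setminus\mathcal H$.

For $\mathcal H=\mathcal V$, the same formula gives $\mathbb E\prod_i\sigma_i=\eta^n\chi(s)$. Run many independent copies in parallel for each value of $f$, and output the value with the largest empirical mean of $\prod_i\sigma_i$. Independent repetition preserves privacy, and the error tends to zero as the number of copies grows. ∎

### E. Proof of Theorem 3

For $R=2$, use Theorem 1. Otherwise put $m=R-2$, and take the function (1) with $k=4$. Add input bits $z_1,\dots,z_m$. The holder $h_i$ of $z_i$ is agent 5 for odd $i$ and agent 6 for even $i$.

The new function $f_R$ outputs $f(s)$. If $f(s)=\star$, it also outputs the first index $i$ with $z_i=1$, or reports that there is none.

Suppose that $b$ survives. Compute $f$ in two rounds. In round $i+2$, agent $h_i$ announces $z_i$ if the result was $\star$ and all earlier bits were zero. The announcements are determined by $f_R$, so this protocol is exact and $(n-1)$-private.

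Suppose that $b$ does not survive, and take any $(n-1)$-private $R$-round protocol for $f_R$. Let $e_i$ be the $i$th unit vector. We prove the following statement by induction on $i$.

> If $z_1=\dots=z_i=0$, then the view of $\mathcal V\setminus\{h_i\}$ through round $i+2$ has the same distribution on $(s^\star,z)$ and $(s^\star,z+e_i)$.

For $y\in\{z,z+e_i\}$, put $X(y)=(s^\star,y)$. Put $X'(y)=(s^\circ,y)$ if $i=1$, and $X'(y)=(s^\star,y+e_{i-1})$ if $i>1$.

The view of $h_i$ through round $i+1$ has the same distribution on $X(y)$ and $X'(y)$. For $i=1$, this is Lemma 5(b) with $B_j=\{j\}$, since flips preserve $f_R$. For $i>1$, it is the induction hypothesis, since $h_i\ne h_{i-1}$.

Let $\tau$ list the messages received by $h_i$ through round $i+1$ and sent by $h_i$ through round $i+2$. It is a function of the view just considered. It is also known to $\mathcal V\setminus\{h_i\}$.

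The inputs $X'(z)$ and $X'(z+e_i)$ differ only at $h_i$ and have the same value of $f_R$. By privacy, $\tau$ has the same distribution on them. Hence it has the same distribution on $X(z)$ and $X(z+e_i)$.

Given $\tau$, the coins of $\mathcal V\setminus\{h_i\}$ have their prior distribution, conditioned on producing that coalition's messages in $\tau$. This distribution does not depend on the input of $h_i$. These coins, the coalition's inputs and $\tau$ determine its view through round $i+2$. This completes the induction.

For $i=m$, agent 1 has the same view after $R$ rounds, in distribution, on $(s^\star,0)$ and $(s^\star,e_m)$. These inputs have different values of $f_R$, so the protocol does not compute $f_R$. Lemma 2 completes the proof. ∎
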